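# Long Windows Turn Non-Convex Games into Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothed equilibria of two-player non-convex games, in which each player responds to a window of play that includes the present round. Known algorithms reach an error comparable to the share of the window taken by the equilibrium itself, while a share of one is PPAD-hard. We show that in dimension $n$, local search attains a share of $1/(2n+3)$ at any inverse-polynomial error, which places the problem in CLS. It remains UEOPL-hard however long the window is. We also show that windows of length $w$ support pure strategies that are *globally* optimal up to a worst-case error of $2^{-\Theta(w/n)}/w$.

## 1 Introduction

Games with non-convex losses, such as the one between a generator and a discriminator, need not have pure Nash equilibria. Points at which both players are stationary do exist, by Brouwer's theorem, but they are PPAD-hard to find. Hazan, Singh and Zhang [HSZ17] proposed a tractable substitute, the *smoothed local equilibrium*. Here each player is approximately stationary against the average of the last $w$ rounds, the present one included. Their algorithm reaches error $O(1/w)$.

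This error is also the weight of the present round, so the players can afford to ignore what the opponent is doing now. Call the fraction of the window in which the equilibrium itself is played its *share*. An error comparable to the share is easy to achieve, and share one is the PPAD-hard problem. We ask what happens in between. *When the error must be much smaller than the share, does the fixed-point problem return?*

For two players with $n$ variables each, it does not once the share falls to $1/(2n+3)$. Every smooth game, with or without a potential function, is then solved by a local search at any inverse-polynomial error. The problem therefore lies in CLS, the class of problems solved by high-precision gradient descent on a single function. It is not PPAD-hard unless PPAD $\subseteq$ PLS.

After fixing definitions, we present the local search. It may take exponentially many steps, and we next show that no window makes the problem easy, even for zero-sum games. Finally, we turn to global optimality, where Brouwer's theorem gives no pure equilibrium at all. The dimension is again the critical scale. The best achievable error is $\Theta(1/w)$ for $w\le n$, and decays exponentially in $w/n$ afterwards.

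### 1.1 Related work

Local regret has been extended to weighted windows [AZF19] and to stochastic and composite problems [HMC21]. Cai et al. [CDL+24] discuss the equilibrium notion of [HSZ17] and develop tractable correlated alternatives. At share one, PPAD-hardness of min-max optimization was shown for coupled constraints in [DSZ21] and on the hypercube in [BC26]. It holds for quadratics at inverse-polynomial error [BCCH26b], and there are exponential query lower bounds [BCCH26a].

The class CLS was introduced in [DP11] and equals PPAD $\cap$ PLS [FGHS22]. Its subclass UEOPL contains simple stochastic games and P-matrix linear complementarity [FGMS20]. Our hardness proof combines the verifiable lines used in [HY17] with the classical game of naming the larger number (see [HLM21]).

Our algorithm assigns an online learner to each step of a descent path, as in online gradient boosting [BHKL15]; see also [CMO23]. Its nested restarts resemble the swap-regret reductions of [DDFG24, PR24]. The new ingredient is the use of Carathéodory's theorem to extract, from an exponentially long run, one pair of strategies with a short certificate.

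Our existence proof uses the counting behind Occam's razor [BEHW87]. The matching lower bound uses Erdős's random tournaments [Erd63], which were applied to support sizes of equilibria in [ANSV13]. Sampling gives approximate mixed equilibria of small support [LMM03]. That is a different notion, and the error obtained there decays only polynomially in the support size.

## 2 Setting

Two players choose $x$ and $y$ from a compact convex set $\mathcal K\subset\mathbb R^n$, and suffer losses $f(x,y)$ and $g(x,y)$ respectively. We use the regularity conditions of [HSZ17], rescaled so that all constants equal one.

**Assumption 2.1.** On $\mathcal K\times\mathcal K$, each of $f$ and $g$:

- (i) is at most $1$ in absolute value;
- (ii) has a gradient of norm at most $1$;
- (iii) has a $1$-Lipschitz gradient.

For $x\in\mathcal K$, write $P_x(u)=x-\Pi_{\mathcal K}[x-u]$, where $\Pi_{\mathcal K}$ is Euclidean projection. Then $P_x(\nabla F(x))$ is the projected gradient of $F$ with step size one. The map $P_x$ is $1$-Lipschitz and $P_x(0)=0$. The optimality condition for projections reads
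$$\langle u-P_x(u),\;x'-x+P_x(u)\rangle\ge0\qquad\text{for all }x'\in\mathcal K.$$
Taking $x'=x$, and then a general $x'$, gives
$$\langle u,P_x(u)\rangle\ge\|P_x(u)\|^2,\tag{1}$$
$$\langle u,x'-x\rangle\ge-(\operatorname{diam}\mathcal K+\|u\|)\,\|P_x(u)\|.\tag{2}$$

### 2.1 Smoothed equilibria and their share

A *window* is a sequence $(x_1,y_1),\dots,(x_w,y_w)$ in $\mathcal K\times\mathcal K$. Its *current profile* is $(x,y)=(x_w,y_w)$, and its averaged losses are
$$F(\cdot)=\frac1w\sum_{t=1}^wf(\cdot,y_t),\qquad G(\cdot)=\frac1w\sum_{t=1}^wg(x_t,\cdot).$$

**Definition 2.2.** A window is an *$\varepsilon$-approximate smoothed local equilibrium* [HSZ17] if
$$\|P_x(\nabla F(x))\|\le\varepsilon\quad\text{and}\quad\|P_y(\nabla G(y))\|\le\varepsilon.$$
It is an *$\varepsilon$-approximate smoothed global equilibrium* if $F(x)\le\min F+\varepsilon$ and $G(y)\le\min G+\varepsilon$. Its *share* is the fraction of rounds $t$ with $(x_t,y_t)=(x,y)$.

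The share is always at least $1/w$. Share $\alpha$ with local error $3\alpha$ is easy whenever $\alpha w$ is an integer. Let both players run gradient descent to tolerance $\alpha$ against a fixed profile. Then fill the last $\alpha w$ rounds with the result, and the earlier rounds with the fixed profile.

### 2.2 The computational problem

In Sections 3 and 4 we take $\mathcal K=[0,1]^n$. The input consists of:

- a game promised to satisfy Assumption 2.1, whose gradients can be evaluated to any given number of bits in polynomial time;
- positive integers $1/\varepsilon$ and $w\ge8n/\varepsilon$, written in unary.

The problem $\mathrm{SLE}(\alpha)$ asks for an $\varepsilon$-approximate smoothed local equilibrium of length $w$ and share at least $\alpha$.

An $\varepsilon$-approximate fixed point of the Lipschitz map
$$(x,y)\mapsto\big(\Pi_{\mathcal K}[x-\nabla_xf(x,y)],\ \Pi_{\mathcal K}[y-\nabla_yg(x,y)]\big),$$
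repeated $w$ times, is a solution with share one. Hence $\mathrm{SLE}(\alpha)$ is in PPAD for every $\alpha$ [Pap94]. Membership of a promise problem in a class means that it reduces to a problem in that class.

## 3 A local search algorithm

In Algorithm 1, the first player proposes a whole path, each step of which is a projected gradient step against its own list of opposing strategies. The second player becomes stationary against the uniform distribution on the path. The first player's loss against this reply is bounded, so it cannot decrease substantially at every step. We add the reply to the list of a step that did poorly. An equilibrium appears as soon as one list is long enough.

Set
$$\alpha=\frac1{2n+3},\qquad\kappa=\frac{\varepsilon^2}8,\qquad D=\Big\lceil\frac8{\kappa\alpha}\Big\rceil,\qquad T=4D^2.$$
Fix polynomial-time approximations $p(x,y)$ of $\nabla_xf(x,y)$ and $q(x,y)$ of $\nabla_yg(x,y)$. We take them to have norm at most $1$, error at most $1/D$, and coordinates in $2^{-b}\mathbb Z$ with $b=O(\log(nD))$. Note that $1/D\le\varepsilon/8$.

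Given vectors $u_1,\dots,u_N\in\mathbb R^n$ with mean $\bar u$, call an index $j$ *heavy* if some probability vector $\lambda$ satisfies $\sum_i\lambda_iu_i=\bar u$ and $\lambda_j\ge\alpha$.

A *state* consists of lists $W_1,\dots,W_D$, each with at most $T$ entries $(y,a)\in\mathcal K\times\{0,1\}$. A list with $T$ entries is *full*, and an entry with $a=1$ is *marked*. The state determines the path
$$z_1=0,\qquad z_{i+1}=z_i-P_{z_i}\Big(\operatorname*{mean}_{(y,a)\in W_i}p(z_i,y)\Big)\quad(1\le i\le D),$$
where the mean of an empty list is zero.

Consider an entry $(y,a)$ of $W_i$. Let $\bar p$ be the mean of $p(z_i,\cdot)$ over the entries preceding it, and let $v=-P_{z_i}(\bar p)$. The *score* of the entry is
$$\langle p(z_i,y),v\rangle+\tfrac12\|v\|^2+\kappa\big(a-\tfrac12\big).$$
A state is *valid* if all scores are non-negative and every marked entry $(y,1)$ of every $W_i$ is stored with a *certificate*. This is a distribution $\mu$ on at most $n+1$ points of $\mathcal K$ such that
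$$\mu(z_i)\ge\alpha\quad\text{and}\quad\big\|P_y\big(\mathbb E_{x\sim\mu}\,q(x,y)\big)\big\|\le\varepsilon/2.\tag{3}$$
The *potential* of a state is $\sum_i|W_i|\,(T+1)^{D-i}$.

> **Algorithm 1: Nested time-smoothed descent**
>
> Start with empty lists. While no list is full:
>
> 1. Compute the path $z_1,\dots,z_{D+1}$, and let $\bar q(y)=\frac1D\sum_{i=1}^Dq(z_i,y)$.
> 2. Starting from $y=0$, update $y:=y-P_y(\bar q(y))$ until $\|P_y(\bar q(y))\|\le\varepsilon/2$.
> 3. Set $a_i=1$ if $i$ is heavy for $q(z_1,y),\dots,q(z_D,y)$, and $a_i=0$ otherwise.
> 4. Choose the first $i$ for which $(y,a_i)$, appended to $W_i$, has non-negative score.
> 5. Append it, with a certificate if $a_i=1$, and empty the lists $W_{i+1},\dots,W_D$.

**Theorem 3.1.** *Let the game satisfy Assumption 2.1, and let $w\ge8n/\varepsilon$. Then:*

*(i) From any valid state with no full list, one iteration of Algorithm 1 takes polynomial time and produces a valid state of larger potential.*

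*(ii) From any valid state with a full list, one can compute in polynomial time an $\varepsilon$-approximate smoothed local equilibrium of length $w$ and share at least $1/(2n+3)$.*

*Proof of (i).* The dimension determines the share through the following fact.

**Lemma 3.2.** *For any $u_1,\dots,u_N\in\mathbb R^n$, the fraction of indices that are not heavy is less than $(1-\alpha)/2$. For rational vectors, the heavy indices can be found in polynomial time, each with a witness $\lambda$ having at most $n+1$ non-zero entries.*

*Proof.* Let $\Lambda$ be the polytope of probability vectors with $\sum_i\lambda_iu_i=\bar u$. It is defined by $n+1$ equations and non-negativity, so each vertex has at most $n+1$ non-zero entries. Finding a vertex that maximizes $\lambda_j$ decides whether $j$ is heavy and supplies the witness.

Let $J$ be the set of indices that are not heavy. Every vertex gives each index of $J$ weight less than $\alpha$, and so gives $J$ total weight less than $(n+1)\alpha=(1-\alpha)/2$. The same then holds at every point of $\Lambda$, including the uniform vector. ∎

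By smoothness and (1), an update of length $r>\varepsilon/2$ in step 2 decreases $\frac1D\sum_ig(z_i,\cdot)$ by at least
$$r^2-r/D-r^2/2\ \ge\ r^2/4.$$
Thus step 2 ends within $32/\varepsilon^2$ updates. By Lemma 3.2, step 3 takes polynomial time and $\frac1D\sum_ia_i>(1+\alpha)/2$. The witness for a heavy index $i$ is a distribution on the path that satisfies (3).

Let $v_i=z_{i+1}-z_i$, so that $\|v_i\|\le1$. By smoothness, the score that $(y,a_i)$ would have at the end of $W_i$ satisfies
$$\langle p(z_i,y),v_i\rangle+\tfrac12\|v_i\|^2+\kappa\big(a_i-\tfrac12\big)\ \ge\ f(z_{i+1},y)-f(z_i,y)-\tfrac1D+\kappa\big(a_i-\tfrac12\big).$$
We average over $i$. The losses telescope, so the mean score is at least
$$-\frac2D-\frac1D+\frac{\kappa\alpha}2>0.$$
Hence step 4 finds an index $i$.

Step 5 does not change $z_1,\dots,z_i$, so the surviving entries keep their scores and certificates. The vector of list lengths increases lexicographically, and so does the potential. ∎

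*Proof of (ii).* Let $W_i$ be full, with entries $(y_s,a_s)$ for $s=1,\dots,T$, and put $z=z_i$. Let $p_s=p(z,y_s)$, let $\bar p_s$ be the mean of $p_1,\dots,p_s$, and let $\bar p_0=0$. Define
$$\ell_s(v)=\langle p_s,v\rangle+\tfrac12\|v\|^2,\qquad v^{(s)}=-P_z(\bar p_s).$$
We use the standard analysis of follow-the-leader [KV05].

**Lemma 3.3.** $\displaystyle\ \frac1T\sum_{s=1}^T\ell_s(v^{(s-1)})\le-\frac12\|P_z(\bar p_T)\|^2+\frac8{\sqrt T}.$

*Proof.* The point $v^{(s)}$ minimizes $\ell_1+\dots+\ell_s$ over $\mathcal K-z$. By induction on the number of terms, and then by (1),
$$\sum_s\ell_s(v^{(s)})\le\sum_s\ell_s(v^{(T)})\le-\frac T2\|P_z(\bar p_T)\|^2.$$
Each $\ell_s$ is $2$-Lipschitz on the unit ball, and $\|v^{(s)}-v^{(s-1)}\|\le\|\bar p_s-\bar p_{s-1}\|\le2/s$. Replacing $v^{(s)}$ by $v^{(s-1)}$ therefore costs at most $\sum_s4/s\le8\sqrt T$. ∎

Let $\bar a$ be the fraction of marked entries. The score of entry $s$ is $\ell_s(v^{(s-1)})+\kappa(a_s-\frac12)$, and it is non-negative. Since $8/\sqrt T=4/D\le\kappa\alpha/2$, averaging the scores gives
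$$\frac12\|P_z(\bar p_T)\|^2\le\kappa\Big(\bar a-\frac{1-\alpha}2\Big).$$
This has two consequences: $\|P_z(\bar p_T)\|\le\sqrt{2\kappa}=\varepsilon/2$, and $\bar a\ge(1-\alpha)/2$.

By Lemma 3.2 applied to $p_1,\dots,p_T$, some marked entry $s$ is heavy. Put $y=y_s$. Its witness is a distribution $\nu$ on at most $n+1$ points with
$$\nu(y)\ge\alpha\quad\text{and}\quad\big\|P_z\big(\mathbb E_{y'\sim\nu}\,p(z,y')\big)\big\|\le\varepsilon/2.$$
Since the entry is marked, we also have a distribution $\mu$ satisfying (3).

It remains to write these distributions as a window. In the first player's sequence, list $\lfloor w\mu(x')\rfloor$ copies of each $x'\ne z$, and fill the remaining rounds with $z$. Form the second player's sequence from $\nu$ and $y$ in the same way. The last $\lceil\alpha w\rceil$ rounds all equal $(z,y)$.

The rounding moves at most $n/w$ of each distribution's mass, so it changes each mean gradient by at most $2n/w\le\varepsilon/4$. Passing from $p,q$ to the true gradients costs at most $1/D\le\varepsilon/8$. As $P_z$ and $P_y$ are $1$-Lipschitz, both projected gradients have norm at most $\varepsilon$. ∎

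**Corollary 3.4.** *For every $\alpha\le1/(2n+3)$, the problem $\mathrm{SLE}(\alpha)$ is in CLS.*

*Proof.* Projection onto the cube clips coordinates. Hence path points have coordinates in $(2^bT!)^{-1}\mathbb Z$, and the replies of step 2 have coordinates in $(2^bD)^{-1}\mathbb Z$. Certificate weights are vertices of linear programs of polynomial size. Every entry created by an iteration thus has bit length bounded by a fixed polynomial, and we add this bound to the definition of validity.

Validity and potential can be computed in polynomial time. Give invalid strings potential $-1$, with the empty state as their neighbor. The neighbor of a valid state with no full list is the result of one iteration. This defines a PLS problem, and by Theorem 3.1 each of its local optima yields an equilibrium.

Together with Section 2.2, we have a PLS instance and a PPAD instance, and a solution of either one suffices. Solving one of two such instances is a problem in PPAD $\cap$ PLS, which equals CLS [FGHS22]. ∎

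## 4 No window makes the problem easy

Hardness at share one does not carry over to smaller shares. For example, the quadratic games of [BCCH26b] are easy at share $1/2$. Take $x$ and $y$ approximately stationary against the center of the cube, and precede $(x,y)$ by its reflection through the center. We therefore need a game that resists every choice of earlier rounds.

We reduce from the following problem, which is UEOPL-hard [FGMS20], where it is called UniqueForwardEOPL+1. We are given circuits
$$S:\{0,1\}^k\to\{0,1\}^k,\qquad V:\{0,1\}^k\to\{0,\dots,2^k-2\}.$$
(Padding allows us to use one length $k$ for both.) A string $u$ is a *vertex* if $S(u)\ne u$, and $V(u)$ is its *value*. The string $0^k$ is a vertex of value $0$. The task is to find one of the following:

- an *end*, meaning a vertex $u$ such that $S(u)$ is not a vertex of value $V(u)+1$;
- two distinct vertices of the same value.

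**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. From $(S,V)$ one can construct in polynomial time a zero-sum game on $[0,1]^n$, with $n=k^2$, that satisfies Assumption 2.1. Call a window, of any length and any share $\alpha$, accurate if it is a $(c_0\alpha/n^4)$-approximate smoothed local equilibrium. Then:*

*(i) Every accurate window yields a solution of $(S,V)$, in time polynomial in the sizes of the window and the circuits.*

*(ii) For a suitable random choice of the functions $(S,V)$, any algorithm making at most $2^{\sqrt n/5}$ value and gradient queries outputs an accurate window with probability $o(1)$.*

In particular, $\mathrm{SLE}(1/(2n+3))$ is UEOPL-hard. The game does not depend on $w$, so error $c_0/(n^4w)$ is hard for all window lengths at once.

### 4.1 A smooth game of naming the larger number

A strategy will name a random number, and must exhibit vertices to justify it. Arrange the integers $1,\dots,2^k-1$ as the nodes of a complete binary search tree, at depths $1,\dots,k$. Attach the half-integers $\frac12,\frac32,\dots,2^k-\frac12$ as leaves. Any interval containing a node has a unique shallowest node, and the search path of every node or leaf in the interval passes through it.

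Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is non-decreasing and $C^2$.

Split a strategy $x$ into blocks $x^1,\dots,x^k\in[0,1]^k$. It defines a random walk down from the root. At a node $c$ of depth $i$, let $d$ be the squared distance from $x^i$ to the nearest vertex of value $c$, with $d=\infty$ if there is none. The walk

- goes left with probability $\sigma(8d-1)$;
- goes right with probability $\sigma(2-16d)$;
- stops at $c$ otherwise.

If $d\ge1/4$, the walk surely goes left. Otherwise the nearest vertex is the coordinatewise rounding of $x^i$, and we say that the walk *uses* this vertex if it stops or goes right. Left and right never both have positive probability. So the walk can reach at most one node at each depth, and it has at most $k+1$ possible outcomes.

Let $X$ and $Y$ be the final nodes or leaves of independent walks for $x$ and $y$. We define a penalty $h$ for the first player. If $X>\lfloor Y\rfloor+1$, set $h=0$. Otherwise let $c$ be the shallowest node in $[X,\lfloor Y\rfloor+1]$, let $i$ be its depth, and set
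$$h=(k-i)+\frac{\|x^i-u\|^2}k,$$
where the string $u$ is supplied by $y$ as follows.

- If $c\le Y$, then the walk for $y$ stopped or went right at $c$. We take $u$ to be the vertex it used there.
- If $c=\lfloor Y\rfloor+1$, we take $u=S(u')$, where $u'$ is the vertex that the walk for $y$ used at the node $\lfloor Y\rfloor$. When $\lfloor Y\rfloor=0$, we let $u'=0^k$.

Finally, for a large absolute constant $C$, let
$$H(x,y)=\mathbb E\,h,\qquad f(x,y)=\frac{H(x,y)-H(y,x)}{Ck^5},\qquad g=-f.$$

To check regularity, call a record of a walk's moves and the vertices it uses a *run*. The probability of a fixed run is a product of at most $k$ factors. The open balls of radius $1/2$ around distinct strings are disjoint, so each factor is $C^2$, with first and second derivatives of norm $O(1)$. These derivatives vanish wherever the factor vanishes.

Hence at any $(x,y)$, at most $(k+1)^2$ pairs of runs contribute to $H$ and its first two derivatives, and each pair contributes $O(k^3)$. This gives Assumption 2.1. It also shows that $f$ and $\nabla f$ can be computed in polynomial time, by evaluating $(S,V)$ at $0^k$ and at the $2k$ rounded blocks.

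### 4.2 Proof of Theorem 4.1

*Proof of (i).* Say that a strategy *holds* the vertex $0^k$ and every vertex that is the rounding of one of its blocks. For each held vertex $u$, it *offers* $u$ as a key for the number $V(u)$, and $S(u)$ as a key for $V(u)+1$. The string appearing in $h$ is always a key for $c$ offered by $y$.

**Lemma 4.2.** *Consider a window of share $\alpha$ with current profile $(x,y)$. Suppose that its strategies together offer at most one key $\pi(c)$ for each number $c$, and that neither $x$ nor $y$ holds an end. Then some player's projected gradient has norm at least $\alpha/(32Ck^7)$.*

*Proof.* Since $g(x,y)=f(y,x)$, we may assume by symmetry that $\Pr[X\le Y]\ge1/2$. We exhibit a direction that helps the first player against $y$ and does not hurt her against any strategy in the window.

Let $c_i$ be the node of depth $i$ that the walk for $x$ can reach, if there is one. Set $\tilde x^i=\pi(c_i)$ if $c_i$ exists and has a key, and $\tilde x^i=x^i$ otherwise. Write $\partial$ for the derivative at $x$ in the direction $\tilde x-x$. Runs of probability zero have derivative zero, so we ignore them.

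First, we claim that
$$\partial\,\mathbb E\varphi(X)\le0\quad\text{for every fixed non-increasing }\varphi.\tag{4}$$
Let $L_i$ and $R_i$ be the probabilities of going left and right at $c_i$. By the product rule, the derivative in (4) equals
$$\sum_i\Pr[\text{reach }c_i]\Big(\partial L_i\cdot\big(\mathbb E[\varphi\mid\text{left at }c_i]-\varphi(c_i)\big)+\partial R_i\cdot\big(\mathbb E[\varphi\mid\text{right at }c_i]-\varphi(c_i)\big)\Big),$$
where terms for moves of probability zero are omitted. If $d\ge1/4$ at $c_i$, then $\partial L_i=\partial R_i=0$. Otherwise $x$ holds the nearest vertex of value $c_i$, which must then be $\pi(c_i)$. In that case $\partial d=-2d$, so $\partial L_i\le0\le\partial R_i$. Outcomes to the left of $c_i$ are smaller than $c_i$, and those to the right are larger. Every term is therefore non-positive, proving (4).

Next, with the blocks and keys fixed, $h$ can only increase when the interval $[X,\lfloor Y\rfloor+1]$ grows. Indeed, $h\ge0$, and the shallowest node either stays the same or is replaced by a strictly shallower one. In the latter case $k-i$ rises by at least one, while the distance term always lies in $[0,1]$. Thus $h$ is non-increasing in its first outcome and non-decreasing in its second.

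Fix a strategy $y'$ of the second player in the window. The quantity $H(y',x)$ depends on $x$ only through the probabilities of its runs, so (4) gives $\partial H(y',x)\ge0$.

In $\partial H(x,y')$, the change in the probabilities contributes at most zero, again by (4). It remains to differentiate the distance term. The node $c$ in the definition of $h$ lies on the path to $X$, so $c=c_i$ and $\tilde x^i=\pi(c)$. Writing $Y'$ for the outcome of the walk for $y'$, we obtain
$$\partial H(x,y')\le-\frac2k\,\mathbb E\Big[\mathbf 1\{X\le\lfloor Y'\rfloor+1\}\;\|x^i-\pi(c)\|^2\Big]\le0.$$

Now take $y'=y$. Since $y$ holds no end, $\pi(c)$ is a vertex of value $c$. The walk for $x$ did not go right at $c$, because $X\le c$, and this forces $\|x^i-\pi(c)\|^2>1/16$. Therefore
$$\partial H(x,y)\le-\frac2k\cdot\frac1{16}\cdot\Pr[X\le Y]\le-\frac1{16k}.$$
Averaging over the window gives $\langle\nabla F(x),\tilde x-x\rangle\le-\alpha/(16Ck^6)$. The cube has diameter $k$ and $\|\nabla F(x)\|\le1$, so (2) completes the proof. ∎

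Take $c_0<1/(32C)$. Since $k^7\le n^4$, an accurate window violates a hypothesis of the lemma. If any strategy in it holds an end, we output that end. Otherwise every key offered for a number $c$ is a vertex of value $c$, and some number has two distinct keys. These two keys form a solution. ∎

*Proof of (ii).* Let $N=2^{\lfloor k/2\rfloor}$ and $u_0=0^k$, and draw distinct non-zero strings $u_1,\dots,u_{N+1}$ uniformly at random. Set $S(u_j)=u_{j+1}$ and $V(u_j)=j$ for $j\le N$. On all other strings, set $S(u)=u$ and $V(u)=0$.

Keys are now always unique, and $u_N$ is the only end. By Lemma 4.2, the current profile of any accurate window has a block that rounds to $u_N$.

Each query to the game can be simulated with $2k+1$ evaluations of $(S,V)$. Count the rounded blocks of the output profile as evaluations too. For large $k$, the total is at most $Q=2^{k/4}<N$.

Call an evaluation *lucky* if it is made at some $u_j$, $j\ge1$, that $S$ has not yet returned. Until the first lucky evaluation, the unrevealed $u_j$ are uniform among the at least $2^k-2Q-1$ strings not yet seen. Some evaluation is therefore lucky with probability at most $Q(N+1)/(2^k-2Q-1)=o(1)$. Without a lucky evaluation, the line is revealed one vertex at a time, and $u_N$ is never reached. ∎

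## 5 Equilibria with global guarantees

Long windows also restore the existence of pure equilibria. In this section the current profile need only be played once, exactly as in [HSZ17]. We make no claim of computational efficiency.

**Theorem 5.1.** *Let $\mathcal K$ lie in a ball of radius $R$, and let the game satisfy Assumption 2.1. For every $w\ge1$, some window of length $w$ is both a smoothed global and a smoothed local equilibrium, with error*
$$\varepsilon=\frac{8R}w\,2^{-w/n}.$$

*Proof.* We begin with a statement about arbitrary response rules.

**Lemma 5.2.** *Let $A$ be a non-empty set with $|A|<2^w$, and let $B_1,B_2:A^w\to A$ be any maps. There are tuples $\mathbf x,\mathbf y\in A^w$ such that $B_1(\mathbf y)$ is an entry of $\mathbf x$ and $B_2(\mathbf x)$ is an entry of $\mathbf y$.*

*Proof.* Let $A_j(a)$ be the set of elements that occur in some tuple which $B_j$ maps to $a$. The sets $A_j(a)^w$, for $a\in A$, cover $A^w$. So every distribution $\nu$ on $A$ satisfies $\sum_a\nu(A_j(a))^w\ge1$, and hence
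$$\max_a\nu(A_j(a))\ge\theta:=|A|^{-1/w}>\tfrac12.\tag{5}$$
By (5) for $j=1$ and the minimax theorem, there is a distribution $\mu$ with $\mu\{a:b\in A_1(a)\}\ge\theta$ for every $b$. By (5) for $j=2$, some $b$ has $\mu(A_2(b))\ge\theta$. Two sets of measure greater than $1/2$ intersect, so some $a$ satisfies both $b\in A_1(a)$ and $a\in A_2(b)$. The tuples witnessing these two memberships are $\mathbf y$ and $\mathbf x$. ∎

Let $\rho=4R\,2^{-w/n}$. There is a $\rho$-net $A\subseteq\mathcal K$ with fewer than $2^w$ points. For $w\le n$ one point suffices, and for $w>n$ the usual volume bound gives $(1+2R/\rho)^n<2^w$.

For a tuple in $A^w$, let $b_j$ return an exact minimizer over $\mathcal K$ of player $j$'s average loss against that tuple. Let $B_j$ return a net point nearest to that minimizer. Apply Lemma 5.2, and put $x=b_1(\mathbf y)$ and $y=b_2(\mathbf x)$.

In $\mathbf x$, replace one occurrence of $B_1(\mathbf y)$ by $x$ and move it to the last position. Do the same with $B_2(\mathbf x)$ and $y$ in $\mathbf y$. This changes each averaged loss, and its gradient, by at most $\rho/w$ everywhere. Before the change, $x$ and $y$ were exact minimizers and had zero projected gradient. Afterwards the global error is at most $2\rho/w$ and the local error is at most $\rho/w$. ∎

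### 5.1 Why the window must exceed the dimension

The bound of Theorem 5.1 is optimal for global equilibria, up to constant factors in front and in the exponent.

**Theorem 5.3.** *Let $\mathcal K$ be the unit ball. There is an absolute constant $c_1>0$ such that, for all $n$ and $w$, some zero-sum game satisfying Assumption 2.1 has no smoothed global equilibrium of length $w$ with error below $c_1\,2^{-12w/n}/w$.*

*Proof.* For $s\ge1$ and $N=4s^22^s$, there is a matrix $M\in\{0,1\}^{N\times N}$ in which any $s$ columns are all $0$ in some row, and any $s$ rows are all $1$ in some column. Indeed, as in [Erd63], a random matrix fails with probability at most
$$2N^s(1-2^{-s})^N\le2e^{3s^2-4s^2}<1.$$

Take $s=w+1$, so that $N\le64^w$. By volume, the ball contains points $r_1,\dots,r_N$ at pairwise distance at least $\rho=N^{-1/n}$. Define
$$\phi_j(x)=\max\{0,\,1-4\|x-r_j\|^2/\rho^2\}^3\quad(j\ge2),\qquad\phi_1=1-\sum_{j\ge2}\phi_j.$$
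Then $\phi(x)$ is a probability vector supported on the index $1$ and at most one other index, and $\phi(r_j)$ is the $j$-th unit vector. For a small absolute constant $\gamma$, the game
$$f(x,y)=\gamma\rho^2\,\phi(x)^\top M\phi(y),\qquad g=-f,$$
satisfies Assumption 2.1.

In any window, each player's strategies involve at most $w+1$ indices. Hence $\min F=0$ and $\min G=-\gamma\rho^2$. Since $0\le f\le\gamma\rho^2$, the current round alone gives
$$F(x)-\min F\ge\frac{f(x,y)}w,\qquad G(y)-\min G\ge\frac{\gamma\rho^2-f(x,y)}w.$$
One of these is at least $\gamma\rho^2/(2w)$, and $\rho^2\ge2^{-12w/n}$. ∎

The same arguments settle finite games. By Lemma 5.2, every two-player game with $N$ actions per player has an *exact* smoothed global equilibrium in pure strategies once $w>\log_2N$. The matrix above, with $s=w$, has none. The window length needed in the worst case is therefore $(1+o(1))\log_2N$.

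## 6 Concluding remarks

Time-smoothing helps even when the present round is too heavy to ignore. At a share of about $1/n$, local search can replace Brouwer's theorem. With windows longer than $n$, a counting argument gives globally optimal pure strategies with exponentially small error.

Several questions remain open. We place $\mathrm{SLE}(1/(2n+3))$ between UEOPL and CLS without identifying its exact class, and we do not show that $1/n$ is the largest order of share attainable in CLS. Theorem 3.1 repeats the current profile inside a window of length at least $8n/\varepsilon$, and we do not know whether local search finds the much shorter windows of Theorem 5.1. Finally, both positive results choose the two players' histories separately. With three or more players, several opponents respond to the same history, and a new argument is needed.

## References

[ANSV13] Y. Anbalagan, S. Norin, R. Savani, A. Vetta. Polylogarithmic supports are required for approximate well-supported Nash equilibria below 2/3. *WINE*, 2013.

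[AZF19] S. Aydore, T. Zhu, D. Foster. Dynamic local regret for non-convex online forecasting. *NeurIPS*, 2019.

[BC26] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[BCCH26a] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[BCCH26b] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[BHKL15] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. *NIPS*, 2015.

[CDL+24] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. *NeurIPS*, 2024.

[CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

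[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.

[DP11] C. Daskalakis, C. Papadimitriou. Continuous local search. *SODA*, 2011.

[DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[Erd63] P. Erdős. On a problem in graph theory. *Mathematical Gazette* 47, 1963.

[FGHS22] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70(1), 2022.

[FGMS20] J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *Journal of Computer and System Sciences* 114, 2020.

[HLM21] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[HMC21] N. Hallak, P. Mertikopoulos, V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*, 2021.

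[HSZ17] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017. arXiv:1708.00075.

[HY17] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.

[LMM03] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[Pap94] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48, 1994.[PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
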